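# Monte Carlo Privacy Accounting for Correlated Noise with Far Fewer than 1/δ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private training increasingly combines correlated noise with random batching. For a general correlation matrix, near-exact $(\varepsilon,\delta)$ guarantees are computed by Monte Carlo simulation, which needs on the order of $1/\delta$ samples. Choquette-Choo, Ganesh, Haque, Steinke and Thakurta asked whether a better sampler can substantially reduce this cost. We show that it can. For every fixed $\varepsilon$ and noise multiplier, $\delta^{-o(1)}$ samples suffice in one direction of adjacency, uniformly over all nonnegative matrices and all numbers of batches. The other direction can be handled in time polynomial in the dimension and $\log(1/\delta)$. We also give an unbiased sampler, valid for every Gaussian mixture with bounded means, whose cost has an explicit exponent below one. For $b$ batches and constant $\varepsilon$, it runs in time $(\log(1/\delta))^{O(\log^2 b)}$, up to polynomial factors, at every noise level. Under the exponential time hypothesis, the term $\log^2 b$ is necessary for general mixtures, and no fully polynomial accountant exists even for nonnegative matrices.

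## 1 Introduction.

Private training systems use two sources of randomness to protect their data. They add Gaussian noise that is correlated across iterations through a matrix $C$, and they assign examples to batches at random. Each device improves accuracy at a given privacy level. To benefit from both, the operator must certify the privacy parameters $(\varepsilon,\delta)$ of their combination. Composition theorems are lossy here, because neither the noise nor the batching is independent across iterations.

The established remedy is *Monte Carlo accounting* (Wang et al., 2023; Choquette-Choo et al., 2025). One simulates a worst-case output many times and averages a bounded function of its privacy loss. Only outputs whose loss exceeds $\varepsilon$ contribute, and a good mechanism makes these rare. The sample size therefore scales as $1/\delta$. Choquette-Choo et al. (2025, Section 1.4) pose the following problem:

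> "It is an interesting but challenging question to determine if a more careful sampler and concentration analysis can give substantially improved sample complexity for analyzing correlated noise mechanisms."

In this paper, we answer the question affirmatively. The difficulty is that the outputs with large privacy loss form the complement of a convex set. This complement can approach the origin in many directions, and a sampler that misses one of them may underreport $\delta$. We construct two samplers that provably reach all the relevant directions.

**Related Work.** Wang et al. (2023) introduced the estimate-verify-release framework, which turns a randomized estimate into a formal guarantee, and used importance sampling for composed mechanisms. Choquette-Choo et al. (2025) applied the framework to nonnegative matrices with balls-in-bins batching. Dong and Ganesh (2026) and McKenna and Ganesh (2026) build on it for other batching schemes.

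For independent noise, Chua et al. (2025) give an importance sampler, and Feldman and Shenfeld (2026a,b) give accurate deterministic accountants. These methods use the independence available when $C=I$. Closest to our goal is the work of Schuchardt and Kalinin (2026), who avoid sampling for general matrices through Rényi divergences and conditional composition. Their results are upper bounds on $\delta$ without a relative-error guarantee. They also prove that exact evaluation of the Rényi sum is #P-complete. Our hardness result concerns approximation of $\delta$ itself.

The likelihood ratio in our problem is a sum of correlated lognormal variables. Asmussen et al. (2011) and Botev et al. (2019) give tail estimators for such sums that are efficient when the covariance is fixed and the threshold grows. Here the threshold $e^\varepsilon$ may be a constant, and the guarantee must hold uniformly over the covariance.

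We use several established techniques. Bounding a state-dependent importance sampler with a potential is the subsolution method of Dupuis and Wang (2007). Our second sampler uses Maurey's empirical method (Pisier, 1981) and the union estimator of Karp and Luby (1983), which Owen et al. (2019) applied to Gaussian half-spaces. For a single half-space, we use the classical tail formulas and exact conditional sampler in the form given by Birbil and Chi (2026).

Our contributions are the following:

⋄ We give an unbiased estimator for any Gaussian mixture with bounded means. Up to logarithmic factors, its cost in $\delta$ is $\delta^{-h}$ for an explicit $h<1$ (Theorem 2).

⋄ For nonnegative matrices, which are the setting of the question, we reduce the cost to $\delta^{-o(1)}$ (Theorem 3).

⋄ We obtain an accountant for balls-in-bins batching whose running time, at constant $\varepsilon$, is quasi-polynomial in the number of batches and $\log(1/\delta)$ (Corollary 1).

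⋄ We prove conditional lower bounds. They rule out fully polynomial accounting and nearly match our first estimator for general mixtures (Theorem 1).

## 2 Problem Setting.

Let $\pi$ be a finitely supported distribution on vectors $m\in\mathbb R^n$ with $\|m\|\le\mu$, where $\mu>0$. We call these vectors *means*, and we compare

$$P=\mathbb E_{m\sim\pi}\,\mathcal N(m,I),\qquad Q=\mathcal N(0,I).$$

### 2.1 Dominating Pair.

In balls-in-bins batching, each example joins one of $b\ge2$ batches uniformly at random, and training cycles through the batches for $n$ iterations. Let $C$ be nonnegative and lower triangular, and let $\sigma$ be the noise scale. Take $\pi$ uniform on

$$m_i=\sigma^{-1}\sum_{j\equiv i\ (\mathrm{mod}\ b)}C_{:,j},\qquad i=1,\dots,b. \tag{1}$$

Then $(P,Q)$ and $(Q,P)$ dominate the mechanism in the two directions of adjacency (Choquette-Choo et al., 2025, Lemma 3.2). For $\mu=\max_i\|m_i\|$, the quantity $1/\mu$ is the noise multiplier relative to the sensitivity.

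### 2.2 Violation Set and Accuracy.

The likelihood ratio and the privacy loss are

$$L(x)=\mathbb E_\pi\, e_m(x),\qquad e_m(x):=e^{\langle m,x\rangle-\|m\|^2/2},\qquad \ell(x)=\log L(x).$$

The function $\ell$ is convex and $\mu$-Lipschitz, and $\ell(0)\le0$. For $\varepsilon>0$, the *violation set* is $S=\{x:\ell(x)>\varepsilon\}$. The mechanism is $(\varepsilon,\max\{\delta_+,\delta_-\})$-private, where

$$\delta_+=\mathbb E_Q\,(L-e^\varepsilon)_+,\qquad \delta_-=\mathbb E_Q\,(1-e^\varepsilon L)_+ .$$

Fix a target $\delta\in(0,1/10]$, an accuracy $\alpha\in(0,1/2]$ and a failure probability $\beta\in(0,1/2]$. An *$(\alpha,\delta)$-estimate* of $\delta_\pm$ is a number within $\alpha\max\{\delta_\pm,\delta\}$ of it. Plain Monte Carlo produces one from $O(\alpha^{-2}\delta^{-1}\log(1/\beta))$ samples. Throughout, we write

$$\Lambda=\log\frac1\delta,\qquad \theta=\frac{\mu^2}{\mu^2+2\varepsilon},\qquad h(\theta)=\theta^2+2\theta\log\frac1\theta .$$

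The function $h$ is concave and strictly increasing on $[0,1]$, with $h(0)=0$ and $h(1)=1$.

We denote the standard normal density and distribution function by $\phi$ and $\Phi$. We use two standard facts about $Z\sim\mathcal N(0,I_d)$. A $K$-Lipschitz function of $Z$ exceeds its mean by $y$ with probability at most $e^{-y^2/(2K^2)}$, and

$$\Pr(\|Z\|\ge y)\le (ey^2)^{d/2}e^{-y^2/2}\quad\text{for } y^2\ge d. \tag{2}$$

Our upper bounds count real arithmetic operations, evaluations of standard scalar functions, and scalar random draws at unit cost.

## 3 Hardness of Fully Polynomial Accounting.

The best conceivable accountant would run in time polynomial in the matrix size and $\Lambda$. We first show that this is too much to ask. We assume the randomized exponential time hypothesis (ETH): for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{c_0N})$ (cf. Impagliazzo and Paturi, 2001).

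**Theorem 1 (Lower bounds).** *Let $\pi$ be uniform on the columns of an invertible lower-triangular $b\times b$ matrix, and let $\mu$ be the largest column norm. Under ETH, there is $c>0$ such that no bounded-error algorithm distinguishes $\max\{\delta_+,\delta_-\}\le\delta$ from $\delta_+\ge2\delta$*

*(i) in time $O\big((b\Lambda)^{c\log b}\,\delta^{-c\theta}\big)$, for $\varepsilon=1$ and entries of arbitrary sign;*

*(ii) in time $O\big((b\Lambda)^{c\log\log b}\big)$, for $1\le\varepsilon=O(\log^2b)$ and nonnegative entries.*

The proof uses the first lemma of the next section and is given in the Appendix.

## 4 Violation-Set Geometry.

A single violating point forces an entire half-space to violate. Consequently, a small value of $\delta_+$ guarantees a large ball without violations. Define

$$\Delta(R)=\frac{\varepsilon e^{\varepsilon}\phi(R)}{R(R^2+3)},$$

which decreases continuously from $\infty$ to $0$ on $(0,\infty)$.

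**Lemma 1 (Safe ball).** *If $\ell(x)\ge\varepsilon$ for some $\|x\|\le R$, then $\delta_+>\Delta(R)$. Equivalently, if $\delta_+\le\Delta(R)$, then $\ell<\varepsilon$ on the ball of radius $R$.*

*Proof.* Let $g=\nabla\ell(x)$. Convexity gives $\langle g,x\rangle\ge\ell(x)-\ell(0)\ge\varepsilon$, so $\|g\|\ge\varepsilon/R$. For every $y$,

$$L(y)-e^\varepsilon\ge e^\varepsilon(\ell(y)-\varepsilon)\ge e^\varepsilon\langle g,y-x\rangle\ge e^\varepsilon\big(\langle g,y\rangle-R\|g\|\big).$$

The Gaussian mean of the positive part of the last bracket is the probability of a half-space times its mean overshoot. This product is $\|g\|(\phi(R)-R\Phi(-R))$ (see Birbil and Chi, 2026).

The function $\phi(R)(R^2+2)/(R^3+3R)-\Phi(-R)$ has derivative $-6\phi(R)/(R^3+3R)^2$ and vanishes at infinity, so it is positive. Hence $\phi(R)-R\Phi(-R)>\phi(R)/(R^2+3)$, and the claim follows. ∎

By treating $R<1$ and $R\ge1$ separately, we also obtain

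$$e^{R^2/2}\le(2+\varepsilon)e^\varepsilon/t\qquad\text{whenever } t=\Delta(R)\le1. \tag{3}$$

Our samplers rely on the safe ball, and therefore on an upper bound for the quantity being estimated. Such a bound can be established one factor of two at a time.

**Lemma 2 (Halving).** *Suppose a routine, given a level $t\ge\delta_+$, estimates $\delta_+$ within $\alpha t/8$ with failure probability at most $\beta/(1+\log_2(1/\delta))$. Then calls at levels $1,\frac12,\frac14,\dots$, all above $\delta$, yield an $(\alpha,\delta)$-estimate with probability at least $1-\beta$. On this event, every level called is at least $\delta_+$.*

*Proof.* Start with $t=1$. Return the current estimate if it exceeds $3t/8$ or if $t\le2\delta$, and otherwise halve $t$.

Suppose all calls so far have succeeded. In the first case $\delta_+\ge t/4$, so the error is at most $\alpha\delta_+/2$. In the second case the error is at most $\alpha\delta/4$. If we continue, then $\delta_+\le t/2$ and $\delta<t/2$, so the next call is valid. A union bound over the calls completes the proof. ∎

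## 5 Estimation of the Privacy Parameters.

We give two routines for $\delta_+$ and then treat $\delta_-$.

### 5.1 A Sampler for Arbitrary Means.

For an integer $\tau\ge1$, the measure $L^\tau\,dQ$ is a weighted sum of Gaussians centered at sums of $\tau$ means. We construct such a center sequentially. Each new mean is biased toward the current sum, and we stop when the sum is close to the boundary of the safe ball.

The basic operation is a *tilt*. Given $v\in\mathbb R^n$ and $\gamma\in[0,1]$, it computes

$$J(v,\gamma)=\mathbb E_\pi\,e^{\langle m,v\rangle-\gamma\|m\|^2/2}$$

and draws $m$ with probability $\pi(m)e^{\langle m,v\rangle-\gamma\|m\|^2/2}/J(v,\gamma)$. With $b$ means, a tilt costs $O(nb)$ operations, as does an evaluation of $L$.

> **Algorithm 1: Stopped Walk Sampler** (input: $R>0$)
>
> 1. Set $\eta=1/(R^2+2)$, $\vartheta=\theta+(1-\theta)\eta$, $c=\vartheta R$ and $T=\lceil R^2/(2\eta\varepsilon)\rceil$.
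> 2. Initialize $V=0$, $A=1$ and $\tau=0$.
> 3. While $\|V\|<R-c$ and $\tau<T$:
>    - set $\gamma=\|V\|/(\|V\|+c)$ and $v=RV/(\|V\|+c)$;
>    - draw $m$ from the tilt at $(v,\gamma)$;
>    - multiply $A$ by $J(v,\gamma)\,e^{-\langle m,v\rangle-(1-\gamma)\|m\|^2/2}$;
>    - replace $V$ by $V+m$ and $\tau$ by $\tau+1$.
> 4. Draw $X\sim\mathcal N(V,I)$ and return $W=A\,e^{\|V\|^2/2}\,L(X)^{-\tau}\,(L(X)-e^\varepsilon)_+$.

**Proposition 1 (Unbiased and bounded output).** *For every $R>0$, we have $\mathbb E W=\delta_+$. If $\delta_+\le\Delta(R)$, then on every run*

$$0\le W\le K(R)\,\Delta(R),\qquad K(R):=\frac4\varepsilon\,(R^2+3)^{5/2}\,e^{h(\theta)R^2/2}.$$

*Proof.* *Unbiasedness.* Let $\mathcal T$ be the set of sequences of means at which the loop stops. The probability of $(m_1,\dots,m_\tau)\in\mathcal T$, multiplied by its final value of $A$, equals $\prod_j\pi(m_j)e^{-\|m_j\|^2/2}$. The density of $\mathcal N(V,I)$ with respect to $Q$, multiplied by $e^{\|V\|^2/2}$, equals $e^{\langle V,x\rangle}$. Therefore

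$$\mathbb EW=\int (L(x)-e^\varepsilon)_+\sum_{(m_1,\dots,m_\tau)\in\mathcal T}\ \prod_{j=1}^{\tau}\frac{\pi(m_j)e_{m_j}(x)}{L(x)}\ dQ(x).$$

For fixed $x$, the weights $\pi(m)e_m(x)/L(x)$ form a probability distribution. The sum is the probability that independent draws from it eventually meet the stopping rule. This probability is one, since $\tau\le T$.

*A potential.* Define

$$\chi(y)=\frac12\int_0^y\max\Big\{\frac{R}{\sqrt w+c},\,1\Big\}\,dw,\qquad \Psi(V)=\chi(\|V\|^2).$$

Consider a step from $V$, with $\rho=\|V\|<R-c$. The function $\chi$ is concave, so

$$\Psi(V+m)-\Psi(V)\le\chi'(\rho^2)\big(2\langle V,m\rangle+\|m\|^2\big)=\langle m,v\rangle+\frac{R}{\rho+c}\cdot\frac{\|m\|^2}{2}. \tag{4}$$

If $V\neq0$, then $\|v/\gamma\|=R$. Jensen's inequality and Lemma 1 give

$$J(v,\gamma)=\mathbb E_\pi\big[e_m(v/\gamma)^\gamma\big]\le L(v/\gamma)^\gamma\le e^{\gamma\varepsilon}. \tag{5}$$

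If $V=0$, then $J=1=e^{\gamma\varepsilon}$. Since $1-\gamma=c/(\rho+c)$, inequalities (4) and (5) show that the step increases $\log A+\Psi(V)$ by at most

$$\gamma\varepsilon+\frac{R-c}{\rho+c}\cdot\frac{\mu^2}2=\varepsilon-\frac{c\varepsilon-(R-c)\mu^2/2}{\rho+c}.$$

The last numerator equals $R(\vartheta-\theta)(\varepsilon+\mu^2/2)=R\eta\varepsilon$, and $\rho+c<R$. The increase is thus at most $(1-\eta)\varepsilon$.

*The final weight.* Since $c<R$, we have $\tau\ge1$, and so $L^{-\tau}(L-e^\varepsilon)_+\le e^{(1-\tau)\varepsilon}$. Summing the increments gives

$$W\le\exp\big(\varepsilon-\tau\eta\varepsilon+G(\|V\|)\big),\qquad G(\rho):=\rho^2/2-\chi(\rho^2).$$

The function $G$ is nonpositive. On $[R-c,\infty)$ it is constant, with value

$$\frac{(R-c)^2}2-R(R-c)+Rc\log\frac Rc=-(1-h(\vartheta))\frac{R^2}2 .$$

At termination, either $\|V\|\ge R-c$ or $\tau\eta\varepsilon\ge R^2/2$. In both cases, $W\le e^{\varepsilon-(1-h(\vartheta))R^2/2}$.

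Concavity and monotonicity of $h$ give $h(\vartheta)\le h(\theta)+h(\eta)$. Moreover,

$$h(\eta)R^2/2\le h(\eta)/(2\eta)\le\tfrac14+\log(R^2+2).$$

Dividing the bound on $W$ by $\Delta(R)$ and using $e^{1/4}\sqrt{2\pi}<4$ proves the claim. ∎

**Theorem 2 (Explicit exponent).** *For every $\pi$, an $(\alpha,\delta)$-estimate of $\delta_+$ can be computed with probability at least $1-\beta$ from*

$$(e^\varepsilon/\delta)^{h(\theta)}\cdot\mathrm{poly}(\Lambda,\varepsilon,1/\varepsilon)\cdot\alpha^{-2}\log(1/\beta)$$

*tilts and evaluations of $L$. This count does not depend on $n$ or on the number of means.*

*Proof.* At level $t\ge\delta_+$, choose $R$ with $\Delta(R)=t$. By Proposition 1, $0\le W\le K(R)t$ and $\mathbb EW^2\le K(R)t^2$. Bernstein's inequality shows that an average of $O\big((1+K(R))\alpha^{-2}\log(\Lambda/\beta)\big)$ independent copies meets the requirement of Lemma 2. Each copy uses at most $T$ tilts and one evaluation of $L$. Now apply (3) with $t>\delta$. ∎

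### 5.2 A Sampler for Nonnegative Means.

The means in (1) have an additional property that drives the exponent to zero.

**Assumption 1 (Nonnegative overlap).** *Any two means satisfy $\langle m,m'\rangle\ge0$.*

In this subsection, $\varepsilon$, $\mu$ and $\alpha$ are fixed, and all constants depend only on them. Suppose that $\delta_+\le t=\Delta(R)$, with $R$ above a sufficiently large constant. Set

$$k=\lfloor(\log R)/100\rfloor,\qquad R'=(1-C_0/\sqrt k)\,R,$$

where the constant $C_0\ge1$ is chosen below. Let $\Sigma=\mathbb E_\pi\, mm^\top$, and let $\Pi$ be the orthogonal projection onto its eigenspaces with eigenvalue at least $R^{-2.2}$.

A *random direction* $u$ is generated as follows. Draw $r$ uniformly from $\{1,\dots,\lceil R^2\rceil\}$, let $V$ be the sum of $r$ independent draws from $\pi$, and put $u=V/\|V\|$. If $V=0$, use any unit vector.

**Proposition 2 (Covering the violation set).** *Under Assumption 1, $\operatorname{rank}\Pi\le R^{1.5}$. There is also a set $\mathcal B$ with $Q(\mathcal B)\le e^{-R^{2.1}}$ such that every $x\in S\setminus\mathcal B$ satisfies $\ell(x)\le R^{1.1}$ and at least one of*

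$$\|\Pi x\|\ge R',\qquad \Pr_u\big(\langle u,x\rangle\ge R'\big)\ge e^{-3R^2/\sqrt k}.$$

*Proof.* *The rank.* Put $\kappa=\varepsilon+\mu^2/2$. By Lemma 1,

$$\mathbb E_\pi e^{\langle m,v\rangle}\le e^\kappa\qquad\text{for }\|v\|\le R. \tag{6}$$

Let $\mathcal A$ be a set of means with $\pi(\mathcal A)>0$. Taking $v$ of length $R$ along $\mathbb E[m\mid\mathcal A]$ and applying Jensen's inequality yields

$$\big\|\mathbb E[m\mid\mathcal A]\big\|\le\big(\kappa+\log(1/\pi(\mathcal A))\big)/R. \tag{7}$$

In particular, independent means satisfy $\mathbb E\langle m,m'\rangle=\|\mathbb Em\|^2\le\kappa^2/R^2$. Applying (6) with $v=Rm'/\mu$ shows that $\langle m,m'\rangle$ exceeds $\mu(\kappa+3\log R)/R$ with probability at most $R^{-3}$. The inner product is nonnegative, so

$$\operatorname{tr}\Sigma^2=\mathbb E\langle m,m'\rangle^2\le\frac{\mu(\kappa+3\log R)}R\cdot\frac{\kappa^2}{R^2}+\frac{\mu^4}{R^3}.$$

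Thus $\operatorname{rank}\Pi\le R^{4.4}\operatorname{tr}\Sigma^2=O(R^{1.4}\log R)$, which is at most $R^{1.5}$.

*The exceptional set.* Let $\zeta=\varepsilon/(2k)$ and define

$$L_k(x)=\mathbb E_\pi\min\{e_m(x),e^k\},\qquad L_\Pi(x)=\mathbb E_\pi e_{\Pi m}(x),\qquad \mathcal A_j(x)=\{m:e_m(x)\ge e^j\}.$$

We take $\mathcal B$ to be the union of three events.

1. *$L_k(x)>L_\Pi(x)+\zeta$.* If $\Pi w=0$, then
$$|L_k(x+w)-L_k(x)|\le e^k\,\mathbb E_\pi|\langle m,w\rangle|\le R^{-1.09}\|w\|.$$
Under $Q$, the conditional mean of $L_k$ given $\Pi x$ is at most that of $L$, which is $L_\Pi(x)$. Gaussian concentration bounds the probability of this event by $\exp(-\zeta^2R^{2.18}/2)$.

2. *$\ell(x)>R^{1.1}$.* Since $\mathbb E_Q\ell\le0$, the probability is at most $\exp(-R^{2.2}/(2\mu^2))$.

3. *$\pi(\mathcal A_j(x))\ge e^{-j}j^{-3}$ for some integer $j\ge R^{1.1}$.* We have $\mathbb E_Q\,\pi(\mathcal A_j(x))\le e^{-j^2/(2\mu^2)}$. By Markov's inequality, the probability is at most $\sum_{j\ge R^{1.1}}j^3e^{j-j^2/(2\mu^2)}$.

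For large $R$, these probabilities sum to at most $e^{-R^{2.1}}$.

*A violation outside the first alternative has large terms.* Fix $x\in S\setminus\mathcal B$ with $\|\Pi x\|<R'\le(1-1/k)R$. The function $L_\Pi$ is the likelihood ratio of the mixture with means $\Pi m$. It is a conditional expectation of $L$, so Jensen's inequality gives $\mathbb E_Q(L_\Pi-e^\varepsilon)_+\le\delta_+$. Lemma 1 therefore applies to it. Together with convexity of $\log L_\Pi$ and $L_\Pi(0)\le1$, this gives

$$L_\Pi(x)=L_\Pi(\Pi x)\le e^{(1-1/k)\varepsilon}\le e^\varepsilon-2\zeta .$$

Since $L(x)>e^\varepsilon$ and $x$ avoids the first event,

$$\zeta<L(x)-L_k(x)\le\sum_{j\ge k}e^{j+1}\pi(\mathcal A_j(x)).$$

For large $k$, we have $e\sum_{j\ge k}j^{-3}<\zeta$. Hence some $j\ge k$ satisfies $\pi(\mathcal A_j(x))\ge e^{-j}j^{-3}\ge e^{-2j}$. Since $x$ avoids the third event, $j<R^{1.1}$.

*Large terms produce a direction.* Condition on $r=\lceil R^2j^{-3/2}\rceil$ and on all $r$ draws lying in $\mathcal A_j(x)$. Then $\langle V/r,x\rangle\ge j$. By (7), for some constant $C_1$,

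$$\mathbb E\|V/r\|^2\le\frac{(\kappa+j+3\log j)^2}{R^2}+\frac{\mu^2}r\le\frac{j^2}{R^2}\Big(1+\frac{C_1}{\sqrt k}\Big).$$

By Markov's inequality, $\|V/r\|^2$ is at most $1+1/\sqrt k$ times this bound with conditional probability at least $1/(2\sqrt k)$. In that case $\langle u,x\rangle\ge R'$, provided we take $C_0=C_1+1$.

The unconditional probability is at least $e^{-2jr}/(2\sqrt k\lceil R^2\rceil)$. Since $2jr\le2R^2/\sqrt k+2R^{1.1}$, this is at least $e^{-3R^2/\sqrt k}$ for large $R$. ∎

**Theorem 3 (Subpolynomial sample complexity).** *Fix $\varepsilon$, $\mu$ and $\alpha$. Under Assumption 1, and given the eigendecomposition of $\Sigma$, an $(\alpha,\delta)$-estimate of $\delta_+$ can be computed with probability at least $1-\beta$ from*

$$\delta^{-O(1/\sqrt{\log\log(1/\delta)})}\,\log(1/\beta)$$

*draws from $\pi$ and evaluations of $L$. The implied constant does not depend on $\pi$ or $n$. The remaining work obeys the same bound up to a factor $\mathrm{poly}(n)$.*

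*Proof.* We construct the routine required by Lemma 2. Levels with bounded $R$ are bounded away from zero, and plain Monte Carlo handles them.

At any other level, draw $M=\lceil e^{4R^2/\sqrt k}\rceil$ independent random directions $u_1,\dots,u_M$. Set

$$H_0=\{x:\|\Pi x\|\ge R'\},\qquad H_i=\{x:\langle u_i,x\rangle\ge R'\},\qquad \bar p=\sum_{i=0}^MQ(H_i).$$

These masses are chi-squared or normal tails. Each nonempty set can be sampled exactly under $Q$. For a half-space, draw its normal coordinate from a truncated Gaussian and the remaining coordinates independently (Birbil and Chi, 2026). For $H_0$, do the same with the radius of $\Pi x$, using a truncated chi distribution.

Choose $i$ with probability $Q(H_i)/\bar p$, draw $X\sim Q(\cdot\mid H_i)$, and output

$$Y=\frac{\bar p\,(L(X)-e^\varepsilon)_+\,\mathbf 1[\ell(X)\le R^{1.1}]}{\#\{j:X\in H_j\}}.$$

Given the directions, the mean $\delta'$ of $Y$ is the integral defining $\delta_+$, restricted to $\{\ell\le R^{1.1}\}\cap\bigcup_iH_i$. Thus $\delta'\le\delta_+$. Proposition 2 and the inequality $(L-e^\varepsilon)_+\le L$ give

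$$\mathbb E[\delta_+-\delta']\le P(\mathcal B)+\exp\big(-Me^{-3R^2/\sqrt k}\big).$$

We have $\mathbb E_QL^2=\mathbb Ee^{\langle m,m'\rangle}\le e^{\mu^2}$, so $P(\mathcal B)\le(e^{\mu^2}Q(\mathcal B))^{1/2}$. Both terms above are therefore $o(t)$. With probability at least $0.9$, the directions satisfy $\delta_+-\delta'\le\alpha t/16$.

By (2) and the rank bound,

$$\bar p\le\big(M+(eR^2)^{R^{1.5}/2}\big)e^{-R'^2/2}.$$

It follows that $0\le Y\le t\,e^{O(R^2/\sqrt k)}$, and the conditional second moment of $Y$ is at most $t^2e^{O(R^2/\sqrt k)}$. By Chebyshev's inequality, an average of $e^{O(R^2/\sqrt k)}$ copies is within $\alpha t/16$ of $\delta'$ with probability at least $0.9$.

The median of $O(\log(\Lambda/\beta))$ independent repetitions, each with fresh directions, is the required routine. Finally, (3) gives $R^2/\sqrt k=O(\Lambda/\sqrt{\log\Lambda})$. ∎

### 5.3 The Reverse Direction.

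The integrand of $\delta_-$ is the positive part of a concave function, so a routine reduction to volume computation suffices. We use the theorem of Dyer, Frieze and Kannan (1991): given a membership oracle for a convex body, together with a ball inside it and a ball containing it, its volume can be estimated to relative error $\alpha$ with probability $1-\beta$. The time is polynomial in the dimension, $1/\alpha$, $\log(1/\beta)$ and the logarithm of the ratio of the radii.

**Proposition 3 (Reverse direction).** *For every $\pi$, an $(\alpha,\delta)$-estimate of $\delta_-$ can be computed with probability at least $1-\beta$ using $\mathrm{poly}(n,\Lambda,1/\alpha,\log(2+\mu),\log(1/\beta))$ operations and evaluations of $L$.*

*Proof.* Let $f=1-e^\varepsilon L$, $\omega=\alpha\delta/16$ and $\rho=\sqrt n+\sqrt{2\log(1/\omega)}$, so that $Q(\|x\|>\rho)\le\omega$. Use the ellipsoid method to find a point $x_0$ that minimizes $\ell$ over the ball of radius $\rho$ to within $\omega$.

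The function $f_+$ is $1$-Lipschitz as a function of $\ell$. If $f_+(x_0)\le\omega$, then $f_+\le2\omega$ on the ball. In this case $\delta_-\le3\omega$, and we return zero.

Otherwise, put $M=\lceil8(\rho+1)^4/\alpha\rceil$ and consider the convex body

$$\big\{(x,y,s)\in\mathbb R^{n}\times\mathbb R^M\times\mathbb R:\ \|x\|\le\rho+1,\ \ \|x\|^2+\|y\|^2\le M,\ \ 0\le s\le f(x)\big\}.$$

It contains the ball of radius $\omega/(4+4\mu)$ around $(x_0,0,\omega/2)$, and it lies in the ball of radius $\sqrt M+1$ around the origin. Its volume is a known constant times

$$\int_{\|x\|\le\rho+1}(1-\|x\|^2/M)^{M/2}f_+(x)\,dx .$$

On this domain, the first factor lies between $e^{-\alpha/16}e^{-\|x\|^2/2}$ and $e^{-\|x\|^2/2}$. Estimating the volume to relative error $\alpha/4$ therefore determines $\delta_-$ within $\alpha\delta_-/2+\omega$. ∎

## 6 An Application: Training with Balls-in-Bins Batches.

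We now combine the two directions for the mechanism of Section 2.1.

**Corollary 1 (Accountant).** *Let $\pi$ be uniform on $b\ge2$ means whose largest norm is $\mu$. With probability at least $1-\beta$, one can compute $(\alpha,\delta)$-estimates of both $\delta_+$ and $\delta_-$ in time*

$$\min\Big\{(e^\varepsilon/\delta)^{h(\theta)},\ (2+\varepsilon+\Lambda)^{O((\varepsilon+\log b)^2/\varepsilon)}\Big\},$$

*up to a factor polynomial in $n,b,\Lambda,\varepsilon,1/\varepsilon,1/\alpha,\log(2+\mu)$ and $\log(1/\beta)$. For the means (1) and fixed $\varepsilon,\mu,\alpha$, time $\mathrm{poly}(n,b,\log(1/\beta))\,\delta^{-o(1)}$ also suffices.*

*Proof.* Proposition 3 handles $\delta_-$. Theorems 2 and 3 give the first term of the minimum and the last statement. For the second term, it remains to bound $e^{h(\theta)R^2/2}$ at the levels $t=\Delta(R)\ge\delta_+$ visited in a successful run. A run that exceeds the resulting budget can be stopped. Let $m$ be a mean of norm $\mu$, so that $L\ge e_m/b$.

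Suppose first that $\mu^2\le2(\varepsilon+\log b)$. Applying Lemma 1 at $Rm/\mu$ gives $R\mu\le\varepsilon+\log b+\mu^2/2$. Hence

$$y:=\theta R^2\le2(\varepsilon+\log b)^2/\varepsilon .$$

Moreover,

$$h(\theta)R^2/2\le y\log(eR^2/y)\le y\log\big(e(1+R^2)\big)+1.$$

Since $R^2=O(\varepsilon+\Lambda)$ by (3), the bound follows.

Suppose next that $\mu^2>2(\varepsilon+\log b)$, so in particular $\mu>1$. For a standard normal $Z$,

$$\delta_+\ge\frac1b\,\mathbb E_Q(e_m-be^\varepsilon)_+=\frac1b\,\mathbb E\big(1-be^{\varepsilon-\mu^2/2-\mu Z}\big)_+\ge\frac{\Phi(-1)(1-e^{-1})}b\ge\frac1{10b}.$$

Then (3) gives $e^{R^2/2}\le10b(2+\varepsilon)e^\varepsilon$, which also satisfies the bound. ∎

**From an estimate to a guarantee.** Take $\beta=\delta$, and run the training mechanism only if both estimates are at most $(1-\alpha)\delta$. A pair with $\max\{\delta_+,\delta_-\}>\delta$ passes with probability at most $\delta$. The combined procedure is therefore $(\varepsilon,\delta)$-private by the estimate-verify-release theorem (Wang et al., 2023; restated as Theorem 2.1 by Choquette-Choo et al., 2025).

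**The exponent.** The exponent in Theorem 2 depends only on $\varepsilon/\mu^2$. Table 1 lists some of its values.

| $\varepsilon/\mu^2$ | 0.5 | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|---|
| $h(\theta)$ | 0.94 | 0.84 | 0.68 | 0.50 | 0.34 | 0.21 |

*Table 1: Worst-case exponent of $1/\delta$ for Algorithm 1. Plain Monte Carlo has exponent one.*

## 7 Discussion.

**What is tight.** For arbitrary means, the exponent $h(\theta)=O(\theta\log(e/\theta))$ is within a logarithmic factor of the exponent $c\theta$ excluded by Theorem 1(i). The hard instances have $\theta\to0$. At constant $\varepsilon$, the bound $\exp(O(\log^2b\,\log\Lambda))$ matches the same theorem up to the factor $\log\Lambda$ in the exponent. For nonnegative matrices our lower bound is weaker and uses a growing $\varepsilon$. We do not know whether that class admits fully polynomial accounting at constant $\varepsilon$.

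**What the bounds say about practice.** Algorithm 1 has explicit constants and is unbiased for every choice of $R$. Its worst-case cost includes polynomial factors and a power of $e^\varepsilon$, which can outweigh the gain at moderate $\delta$. Theorem 3 is asymptotic, and its exponent decays slowly. We have not evaluated either method experimentally.

**Other batching schemes.** Theorems 2 and 3 allow exponentially many means, provided their basic operations are available. For example, under the minimum-separation sampling of Dong and Ganesh (2026) with a banded matrix, their dynamic program evaluates $L$. The underlying Markov chain supplies $\Sigma$ and draws from $\pi$, so Theorem 3 applies. We do not address schemes in which $L$ itself is hard to evaluate.

## 8 Conclusion.

The $1/\delta$ cost of near-exact privacy accounting for correlated noise can be avoided. An upper bound on $\delta_+$ certifies a ball without violations, and that ball controls a sampler well enough to improve the bound. This gives an explicit exponent below one for every Gaussian mixture with bounded means, a vanishing exponent for nonnegative matrices, and a quasi-polynomial accountant for balls-in-bins batching at constant $\varepsilon$. Under ETH, a fully polynomial accountant does not exist in general.

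## APPENDIX

Fix a 3-CNF formula on $N$ variables, with $N$ large and $O(N^3)$ clauses. We group the variables into blocks of $\log_2q$ bits, a standard device in ETH reductions (see Lokshtanov et al., 2011). Put

$$d=\lceil N/\log_2q\rceil,\qquad D=d+1,\qquad\rho=10\sqrt D.$$

For part (i) of Theorem 1, take $q=2$ and $U=3$. For part (ii), take $q$ to be the largest power of two not exceeding $\sqrt N$, and $U=3\rho$. In both cases $q\log N=o(\min\{D,U\rho\})$.

**Lemma 3 (Encoding).** *One can compute a number $\xi\in[N^{-O(q)},1/100]$, an integer $B\in[e^{U\rho},e^{3U\rho}]$ and, in randomized time $\mathrm{poly}(B)$, vectors $z_1,\dots,z_{B'}\in\mathbb R^D$ with $B'\le B$ and $\|z_i\|\le\rho$. With probability at least $0.99$, the function*

$$F(u)=\frac4B\sum_{i=1}^{B'}e^{\langle z_i,u\rangle-\|u\|^2/2}$$

*has the following properties.*

*(a) If the formula is satisfiable, every sphere $\|u\|=r$ with $1\le r\le3$ contains a point where $F\ge1-\xi$.*

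*(b) Otherwise, $F(u)\le1-20\xi$ for all $\|u\|\le U$.*

*Proof.* *A polynomial.* Write $y_j=qd\,u_j$ for $j\le d$. A value $y_j\in\{0,\dots,q-1\}$ encodes block $j$. By interpolation, the indicator that a given literal is false is a polynomial of degree less than $q$ in one $y_j$. Let $p(u)$ be the sum of the squares of

- $\prod_{i=0}^{q-1}(y_j-i)$, for each block $j$;
- the product of the three indicators, for each clause.

Then $p$ has degree at most $6q$, has $\mathrm{poly}(N)$ monomials with coefficients of size $N^{O(q)}$, and does not depend on $u_D$. A satisfying assignment gives a zero of $p$ in the unit ball. By adjusting $u_D$, we obtain a zero on every sphere of radius at least one.

Suppose the formula is unsatisfiable. The indicator polynomials have derivatives of size $N^{O(q)}$ on $[-1,q]$. Choose $\eta_0=N^{-O(q)}\le1/2$ so that they vary by at most $1/2$ over distance $\eta_0$ there. If some $y_j$ is farther than $\eta_0$ from $\{0,\dots,q-1\}$, then $p\ge(\eta_02^{-q})^2$. Otherwise, the rounded assignment falsifies a clause, and $p\ge1/64$. Thus $p\ge p_0$ everywhere, for a known $p_0\in[N^{-O(q)},1/64]$.

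*A distribution.* Obtain $H$ from $p$ by replacing each power $u_j^i$ by the probabilists' Hermite polynomial $\mathrm{He}_i(z_j)$. For $Z\sim\mathcal N(0,I_D)$,

$$\mathbb EH(u+Z)=p(u),\qquad |H(z)|\le N^{O(q)}(1+\|z\|)^{6q}.$$

Choose $\lambda\in[N^{-O(q)},1]$ with $\lambda|H|\le1/2$ on the ball of radius $5\rho$, and set $\xi=\lambda p_0/22$.

Draw $B$ independent standard Gaussian vectors. Discard those of norm above $\rho$, and keep each remaining vector $z$ with probability $(1-\lambda H(z))/4$. The kept vectors are the $z_i$. A Gaussian change of mean gives

$$\mathbb EF(u)=\mathbb E\big[(1-\lambda H(u+Z))\,\mathbf 1[\|u+Z\|\le\rho]\big].$$

For $\|u\|\le3\rho$, the factor $1-\lambda H(u+Z)$ has second moment $N^{O(q)}$. Also, $\Pr(\|Z\|>7\sqrt D)\le e^{-18D}$.

If $\|u\|\le3$, the Cauchy–Schwarz inequality therefore shows that removing the indicator changes the expectation by at most $e^{-D}\le\xi/4$. If $\|u\|\le3\rho$, first enlarge the radius in the indicator to $5\rho$. This can only increase the expectation, and the indicator can then be removed with the same error. Hence

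$$\begin{aligned}\mathbb EF(u)&\ge1-\lambda p(u)-\xi/4&&\text{for }\|u\|\le3,\\ \mathbb EF(u)&\le1-\lambda p(u)+\xi/4&&\text{for }\|u\|\le U.\end{aligned}$$

*Concentration.* On $\|u\|\le U$, the function $F$ is an average of $B$ independent terms. Each lies in $[0,4e^{U\rho}]$ and is $4e^{U\rho}(\rho+U)$-Lipschitz. A net of spacing $\xi/(32e^{U\rho}(\rho+U))$ has size $e^{\mathrm{poly}(N)}$. For a suitable $B=e^{2U\rho}\xi^{-2}\mathrm{poly}(N)\le e^{3U\rho}$, Hoeffding's inequality and a union bound give $\sup|F-\mathbb EF|\le\xi/2$ with probability at least $0.995$.

Sampling and rounding with $\mathrm{poly}(N)$ bits adds at most $\xi/4$ to the error and $0.005$ to the failure probability. Properties (a) and (b) follow. ∎

**Proof of Theorem 1.** Assume that the conclusion of Lemma 3 holds. Set $a=0$ in part (i) and $a=\rho\sqrt{D+1}$ in part (ii). Let $s=N^2/\xi$ and $b=2B$. The means are

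$$m_i=(a,z_i)/s\in\mathbb R^{D+1},\qquad i\le B',$$

together with $b-B'$ zero vectors. Then $\mu^2\le(a^2+\rho^2)/s^2\le2\xi$. At a point $x=s\,(w,u)$, with $w\in\mathbb R$,

$$L(x)=1-\frac{B'}b+\frac{\omega(x)}8\,F(u)\,e^{aw+\|u\|^2/2}\qquad\text{for some }\omega(x)\in[1-\xi,1].$$

Choose $\varepsilon$ and $r$ so that

$$e^\varepsilon=1-\frac{B'}b+\frac18e^{a^2+r^2/2}.$$

In part (i), we fix $\varepsilon=1$, which gives $5<r^2<6$. In part (ii), we fix $r=1$, which gives $1\le\varepsilon=O(D^2)=O(\log^2b)$. In both cases $L\ge1/2\ge e^{-\varepsilon}$, so $\delta_-=0$. Completing the square shows that $L(x)-e^\varepsilon$ has the same sign as

$$\omega(x)F(u)\exp\Big(\frac{w^2+\|u\|^2-a^2-r^2}2-\frac{(w-a)^2}2\Big)-1. \tag{8}$$

Define $R_1=s\sqrt{a^2+r^2+6\xi}$ and $R_2=s\sqrt{a^2+r^2+40\xi}$, and let $\delta=\Delta(R_1)/4$.

*Satisfiable formulas.* Take $w=a$, and use property (a) on the sphere $\|u\|^2=r^2+6\xi$. Then (8) is at least $(1-\xi)^2e^{3\xi}-1\ge0$. The corresponding point has norm $R_1$, so Lemma 1 gives $\delta_+\ge4\delta$.

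*Unsatisfiable formulas.* We have $F(u)\le1-20\xi$ whenever $\|x\|\le R_2$. In part (i), this follows from (b) because $\|u\|\le3$. In part (ii), property (b) covers $\|u\|\le3\rho$, and for larger $u$ we have $F(u)\le4e^{\rho\|u\|-\|u\|^2/2}\le4e^{-3\rho^2/2}$.

Thus (8) is at most $(1-20\xi)e^{20\xi}-1\le0$ on the ball of radius $R_2$. Consequently, $\delta_+\le P(\|x\|>R_2)\le Q(\|x\|>R_2-\mu)$. By (2),

$$\log\frac{\delta_+}{\delta}\le-\frac{R_2^2-R_1^2}2+R_2\mu+O(D\log R_2)=-17\xi s^2+O(N^2).$$

Since $\xi s^2\ge N^4$, we obtain $\delta_+\le\delta/2$.

*Matrix form.* In part (ii), rotate the first axis onto the all-ones direction. Every coordinate of $s\,m_i$, for $i\le B'$, is then at least $a/\sqrt{D+1}-\rho=0$.

In both parts, place $m_1,\dots,m_{B'}$ in the last $D+1$ rows of the first $B'$ columns of an otherwise zero $b\times b$ matrix. This matrix is strictly lower triangular and has the same values $\delta_\pm$. Add $(\delta e^{-\varepsilon}/10)I$ to make it invertible. This moves $P$ by at most $\delta e^{-\varepsilon}/10$ in total variation, and so changes each of $\delta_\pm$ by at most $\delta/10$. Rounding the data to $O(\Lambda+\varepsilon+\log b)$ bits preserves the gap.

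*Running time.* In part (i), we have $\log b=O(\sqrt N)$, $\Lambda=O(s^2)=N^{O(1)}$ and $\theta\Lambda=O(\mu^2s^2)=O(N)$. In part (ii), we have $\log b=O(N/\log N)$ and $\Lambda=N^{O(q)}\le b$.

In both parts the reduction takes time $2^{o(N)}$, and the assumed algorithm takes time $2^{O(cN)}$. For sufficiently small $c$, this contradicts ETH. ∎
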